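# On Interpretations for Positive Almost Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanzini, Dal Lago and Yamada proved that the interpretation method characterizes a strict strengthening of positive almost sure termination (PAST). We extend the method so that it characterizes PAST itself, for probabilistic abstract reduction systems and term rewrite systems with finitely many outcomes per rule and arbitrary nondeterminism. Ranks are pairs of an ordinal and a real number. Over the outcomes of a step, the reals are averaged and the ordinals are added by the natural sum. We also prove that barycentric algebras are complete for linear systems, and that neither left- nor right-linearity suffices alone. For finite systems with rational probabilities, recursive ordinals are enough, arbitrarily large ones are needed, and PAST is $\Pi^1_1$-complete.

## 1 Introduction

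A basic requirement on a randomized program is that its expected running time be finite. If the program is also nondeterministic, as rewrite systems usually are, this requirement has two readings. *Positive almost sure termination* (PAST), due to Bournez and Garnier [5], asks for a finite expectation under each strategy. *Strong almost sure termination* (SAST) asks, for each starting point, for one bound that holds under all strategies. The second property is strictly stronger, even for finitely branching systems.

Termination of ordinary term rewriting is characterized by the *interpretation method*: a system terminates iff its rules decrease in some well-founded monotone algebra [18]. The main theorem of Avanzini, Dal Lago and Yamada [3] is a probabilistic counterpart. It says that a probabilistic term rewrite system is SAST iff its rules are oriented by a monotone algebra that collapses into the non-negative reals. Two questions remain. Is there such a characterization of PAST? And is anything lost by restricting to *barycentric* algebras, which compare a left-hand side with the mean of its outcomes? These underlie polynomial and matrix interpretations, and only their soundness is established in [3].

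In this paper, we first answer the question about PAST for abstract reduction systems. We show that a system is PAST iff each object $a$ can be given an ordinal $o(a)$ and a real $r(a)\ge0$ such that every reduction $a\to\{p_1:b_1,\dots,p_n:b_n\}$ satisfies
$$
\bigl(o(a),\,r(a)\bigr)\ \ge_{\mathrm{lex}}\ \Bigl(o(b_1)\oplus\dots\oplus o(b_n),\ \ 1+\sum_i p_i\,r(b_i)\Bigr),
$$
where $\oplus$ is the natural sum (Theorem 8). A reduction has finitely many outcomes, but nondeterminism is unrestricted. The condition is a single inequality per reduction of the given system. The previous proof rule for PAST [12] requires a transformation to a normal form and a separate supermartingale for each state.

Our main contribution is the resulting interpretation method, which is sound and complete for PAST of probabilistic term rewrite systems (Theorem 12). The theorem of [3] is the case where all ordinals are zero. As in recent work, we keep equal outcomes of a rewrite step apart; Remark 10 covers the convention that merges them.

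We then answer the second question, for PAST and SAST alike. Barycentric algebras are complete for linear systems, and for all systems if variables may be restricted to a subalgebra (Theorem 16). Without that restriction, they are incomplete both for left-linear and for right-linear systems (Proposition 17). Finally, we determine how large the ordinals must be for finite systems with rational probabilities (Theorem 20).

## 2 Related Work

Real-valued ranking functions are sound for PAST [5], but the property they characterize is SAST [3, 6]. Weighted generalizations [2, 4] and dependency pairs for expected complexity [11] likewise establish bounds that are uniform over strategies. The weaker property of almost sure termination has complete proof rules under bounded nondeterminism [13], and a dependency pair framework that uses barycentric algebras [8]. Lexicographic ranking supermartingales [1] also serve to prove almost sure termination. They average every component, whereas our first component is summed.

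The closest work is by Majumdar and Sathiyanarayana [12], on imperative programs with bounded nondeterminism. They prove that PAST is $\Pi^1_1$-complete and requires ordinals up to $\omega_1^{\mathrm{CK}}$. Their rule assigns to each state an ordinal, together with a ranking supermartingale that bounds the expected time until the ordinal drops. It is sound when every probabilistic choice is a fair choice between continuing and halting. It is unsound in general, so other programs must first be transformed. The idea of combining ordinals with supermartingales for PAST is thus theirs. What we add is the natural sum over outcomes, which gives a local rule that is sound and complete without any transformation. Section 6 adapts their hardness argument to rewriting, where every term is a possible starting point.

Kassing and Giesl [9] prove that PAST and SAST coincide for finite systems, under the usual variable conditions, as soon as some symbol has arity at least two. They also show that PAST is not preserved by signature extension. Theorem 12 therefore reaches new systems mainly among infinite ones and those over symbols of arity at most one. Theorem 20 shows that the gap is large in the latter case. Our results on barycentric algebras concern SAST as well, over any signature.

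The transfinite decomposition in our completeness proof follows a pattern known from infinite games; see Ohlmann's almost universal graphs [16]. The passage from ranking functions to algebras follows [3].

## 3 Preliminaries

*Multidistributions.* Following [3], a *multidistribution* $\mu$ on a set $A$ is a finite multiset of *entries* $p:a$, with $a\in A$ and $p>0$, whose total probability $|\mu|$ is at most $1$. We write $\mathcal M(A)$ for the set of those with $|\mu|=1$. Functions are applied entrywise, and equal results are not merged. The *mixture* $\biguplus_i p_i\cdot\mu_i$ scales each $\mu_i$ by $p_i$ and takes the multiset union. Merging the entries of $\mu$ that carry the same object gives $\overline\mu$.

*Ranks.* The natural (Hessenberg) sum $\oplus$ of ordinals is associative, commutative and strictly increasing in each argument, and has unit $0$. A finite natural sum of ordinals below $\omega^\xi$ is below $\omega^\xi$.

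A *rank* is a pair $(\xi,x)$ of an ordinal and a non-negative real. For a multidistribution of ranks we put
$$
\mathbb E\{p_1:(\xi_1,x_1),\dots,p_n:(\xi_n,x_n)\}=\Bigl(\xi_1\oplus\dots\oplus\xi_n,\ \sum_i p_ix_i\Bigr).
$$
For $\epsilon\ge0$, we write $(\xi,x)>_\epsilon(\eta,y)$ if either $\xi>\eta$, or $\xi=\eta$ and $x\ge y+\epsilon$. We write $\ge$ for $>_0$. If $\epsilon>0$, then $>_\epsilon$ is a strict order. A function into ranks is *real* if all its ordinal parts are $0$.

**Lemma 1.** *Let $\epsilon,\delta\ge0$, and let $p_1,\dots,p_n>0$ sum to $1$.*

1. $\mathbb E(\biguplus_i p_i\cdot\mu_i)=\mathbb E\{p_i:\mathbb E\mu_i\}_i$.
2. *If $u_i>_\epsilon v_i$ for all $i$, then $\mathbb E\{p_i:u_i\}_i>_\epsilon\mathbb E\{p_i:v_i\}_i$.*
3. *If $u>_\epsilon v>_\delta w$, then $u>_{\epsilon+\delta}w$.*

*Proof.* Item 1 follows from associativity and commutativity of $\oplus$ and linearity of the mean. In item 2, no ordinal increases. If one decreases, so does the natural sum. Otherwise every real part decreases by at least $\epsilon$, and so does the mean. In item 3, either the ordinal of $u$ exceeds that of $w$, or all three ordinals are equal and the real inequalities add up. ∎

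## 4 Probabilistic Abstract Reduction Systems

**Definition 2 (PARS, cf. [3, 5]).** A *probabilistic abstract reduction system* (PARS) over a set $A$ is a set of *reductions* $a\to d$ with $a\in A$ and $d\in\mathcal M(A)$. An object without reductions is *terminal*. We write $\mu\rightrightarrows\nu$ if $\nu$ arises from $\mu$ by deleting the terminal entries and replacing every other entry $p:a$ by $p\cdot d$, for some reduction $a\to d$ chosen for that entry.

The PARSs of [3] are those in which no $d$ repeats an object. We assume neither countability nor finite branching.

### 4.1 Two Notions of Finite Expected Runtime

**Definition 3 (PAST and SAST).** The *expected derivation length* of a sequence $\{1:a\}=\mu_0\rightrightarrows\mu_1\rightrightarrows\cdots$ is $\sum_{n\ge1}|\mu_n|$. Its supremum over all sequences from $a$ is the *expected derivation height* $h(a)\in[0,\infty]$. A PARS is *PAST* if all expected derivation lengths are finite, and *SAST* if $h(a)<\infty$ for all $a$.

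It is convenient to draw sequences as trees. A *reduction tree* from $a$ is a possibly infinite tree whose root is labelled $a$, and in which the children of an inner node labelled $b$ are the entries of some reduction $b\to d$. Leaves need not be terminal. The *weight* of a node is the product of the probabilities leading to it. The *cost* of a tree is the total weight of its inner nodes.

Read level by level, the trees with only terminal leaves yield exactly the reduction sequences, and their cost is the expected derivation length. Every tree extends to one of this kind. Hence a PARS is PAST iff all its trees have finite cost, and $h(a)$ is the supremum of the costs of trees from $a$. Since subtrees can be chosen independently,
$$
h(a)\ \ge\ 1+\sum_{p:b\,\in\, d}p\cdot h(b)\qquad\text{for every reduction }a\to d. \tag{1}
$$

### 4.2 Ranking Functions with Ordinals

**Definition 4 (Ranking Function).** A function $\varphi$ from $A$ to ranks is a *ranking function* for a PARS if, for some $\epsilon>0$, every reduction $a\to d$ satisfies $\varphi(a)>_\epsilon\mathbb E\,\varphi(d)$. We write $\varphi(a)=(o(a),r(a))$.

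The real ranking functions are precisely those of [3].

**Example 5.** The following PARS, taken from [3], is PAST although $h(a_0)=\infty$:
$$
a_n\to\{\tfrac12:a_{n+1},\tfrac12:0\},\qquad a_n\to\{1:n2^n\},\qquad n+1\to\{1:n\}.
$$
A ranking function is given by $\varphi(a_n)=(1,2)$ and $\varphi(n)=(0,n)$.

Now add $b\to\{\frac12:b,\frac12:a_0\}$. The result is not PAST, because the copy of $a_0$ with weight $2^{-k}$ can be continued by a tree of cost at least $2^k$. If $\mathbb E$ took the maximum of the ordinals, then $\varphi(b)=(1,4)$ would be accepted. The natural sum rules it out, since $o(b)\ge o(b)\oplus1$ is impossible.

For soundness, we add up the ordinals over a whole multidistribution. This gives a single decreasing sequence, which stabilizes at a fixed time.

**Lemma 6.** *A PARS with a ranking function is PAST. If the function is real, the PARS is SAST.*

*Proof.* Let $\{1:a\}=\mu_0\rightrightarrows\mu_1\rightrightarrows\cdots$ and $(\xi_n,x_n)=\mathbb E\,\varphi(\mu_n)$. Every reduction $b\to d$ satisfies $o(b)\ge\bigoplus_{p:c\in d}o(c)$. Hence $\xi_n\ge\xi_{n+1}$, and $\xi_n>\xi_{n+1}$ if this inequality is strict for some reduction used in $\mu_n\rightrightarrows\mu_{n+1}$.

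By well-foundedness, $\xi_n$ is constant from some index $N$ on. Every reduction $b\to d$ used from then on must therefore satisfy $r(b)\ge\epsilon+\sum_{p:c\in d}p\,r(c)$. The nonterminal entries of $\mu_n$ have total probability $|\mu_{n+1}|$, so summing over them gives
$$
x_n\ge x_{n+1}+\epsilon\,|\mu_{n+1}|\qquad(n\ge N).
$$
Thus $\sum_{n\ge1}|\mu_n|\le N+x_N/\epsilon<\infty$. If $\varphi$ is real, we can take $N=0$ and obtain $h(a)\le r(a)/\epsilon$. ∎

For completeness, we follow one branch at a time and charge the outcomes beside it with their full height. An *edge* $e$ from $a$ to $b$ consists of a reduction $a\to d$ and one entry $p:b$ of $d$. Put
$$
P(e)=p,\qquad c(e)=1+\sum q\cdot h(b')\ \in[1,\infty],
$$
where the sum ranges over the other entries $q:b'$ of $d$. For a *path* $\pi=e_1\cdots e_n$ of $n\ge0$ consecutive edges, put
$$
P(\pi)=\prod_{k=1}^nP(e_k),\qquad w(\pi)=\sum_{k=1}^nP(e_1\cdots e_{k-1})\,c(e_k).
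$$
For $a\in W\subseteq A$, let $g_W(a)$ be the supremum of $w(\pi)$ over all paths from $a$ that stay in $W$. Prefixing an edge to a path shows that
$$
g_W(a)\ \ge\ c(e)+P(e)\,g_W(b)\qquad\text{for every edge $e$ from $a\in W$ to $b\in W$.} \tag{2}
$$

**Lemma 7.** *In a PAST system, every non-empty $W\subseteq A$ contains an object $a$ with $g_W(a)<\infty$.*

*Proof.* First observe that if $w(\pi)>K$ for a real $K$, then $\pi$ runs from the root to a leaf in some reduction tree of cost greater than $K$. Indeed, $\pi$ has finitely many side entries. Below each side entry $b'$ we attach a tree whose cost is close enough to $h(b')$, or large enough if $h(b')=\infty$.

Suppose that $g_W$ is infinite throughout $W$. Starting anywhere in $W$, we can choose consecutive paths $\pi_0,\pi_1,\dots$ within $W$ such that
$$
w(\pi_k)>1/P(\pi_0\cdots\pi_{k-1}).
$$
For each $k$, take a tree for $\pi_k$ whose cost exceeds this bound, and graft it onto the leaf at which $\pi_{k-1}$ ends. Each of these trees contributes more than $1$ to the cost of the resulting tree. That cost is infinite, which contradicts PAST. ∎

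**Theorem 8.** *A PARS is PAST iff it has a ranking function. As in [3], it is SAST iff it has a real one. In both cases one can take $\epsilon=1$.*

*Proof.* Soundness is Lemma 6. For completeness, assume PAST and define
$$
W_0=\{a\mid h(a)=\infty\},\qquad W_{\xi+1}=\{a\in W_\xi\mid g_{W_\xi}(a)=\infty\},
$$
taking intersections at limit ordinals. By Lemma 7, this sequence decreases strictly until it becomes empty. So each $a\in W_0$ lies in $W_\xi\setminus W_{\xi+1}$ for exactly one $\xi$. Let
$$
\varphi(a)=\begin{cases}(0,\ h(a))&\text{if }a\notin W_0,\\ (\omega^\xi,\ g_{W_\xi}(a))&\text{if }a\in W_\xi\setminus W_{\xi+1}.\end{cases}
$$

Consider a reduction $a\to d=\{p_1:b_1,\dots,p_n:b_n\}$. If $a\notin W_0$, then (1) shows that no $b_i$ is in $W_0$ and that $\varphi(a)>_1\mathbb E\,\varphi(d)$. Otherwise let $a\in W_\xi\setminus W_{\xi+1}$. There are two cases.

- Suppose no $b_i$ is in $W_\xi$. Then each $o(b_i)$ is $0$ or of the form $\omega^\eta$ with $\eta<\xi$. Hence $\bigoplus_i o(b_i)<\omega^\xi=o(a)$.

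- Suppose $b_i\in W_\xi$ for some $i$. By (2),
$$
\infty>g_{W_\xi}(a)\ \ge\ 1+\sum_{j\ne i}p_j\,h(b_j)+p_i\,g_{W_\xi}(b_i).
$$
All summands are therefore finite, which means that $b_i\notin W_{\xi+1}$ and that $b_j\notin W_0$ for $j\ne i$. Thus $\bigoplus_j o(b_j)=\omega^\xi=o(a)$, and the displayed inequality reads $r(a)\ge1+\sum_jp_j\,r(b_j)$.

In both cases $\varphi(a)>_1\mathbb E\,\varphi(d)$. If the PARS is SAST, then $W_0=\varnothing$ and $\varphi$ is real. ∎

## 5 Probabilistic Term Rewrite Systems

We use standard notions from rewriting [18]. Let $T$ be the set of terms over a signature $F$ and a set $V$ of variables. We assume only that $T$ is non-empty. Substitutions $\sigma$ and one-hole contexts $C$ act on multidistributions entrywise.

**Definition 9 (PTRS).** A *probabilistic term rewrite system* (PTRS) $\mathcal R$ is a set of rules $l\to d$ with $l\in T$ and $d\in\mathcal M(T)$. It induces the PARS $\widehat{\mathcal R}$ of all reductions $C[l\sigma]\to C[d\sigma]$. PAST, SAST and ranking functions for $\mathcal R$ refer to $\widehat{\mathcal R}$.

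A PTRS is *left-linear* if no left-hand side repeats a variable, and *right-linear* if no term on a right-hand side does. It is *linear* if it is both, and in each rule $l\to d$ all variables of $d$ occur in $l$. We abbreviate $l\to\{1:t\}$ to $l\to t$.

**Remark 10.** We keep equal entries of $d\sigma$ apart, as in [9, 10], whereas the 2018 version of [3] merges them. The two conventions have the same real ranking functions, and so agree on SAST. They give the same PARS if no two entries of a right-hand side unify, as in all our examples. In general, the merged PARS equals $\widehat{\mathcal R'}$, where $\mathcal R'$ consists of all instances $l\sigma\to\overline{d\sigma}$, with variables read as constants. Our characterizations of PAST apply to the merged convention through $\mathcal R'$.

### 5.1 Interpretation Methods for Proving PAST

An *$F$-algebra* consists of a non-empty set $X$ and an operation $f_X$ for each $f\in F$. The value of a term $t$ under an assignment $\alpha:V\to X$ is written $[\![t]\!]^\alpha$.

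**Definition 11 (Collapsible Monotone Algebra).** A *probabilistic monotone algebra* is an $F$-algebra with a relation ${\sqsupset}\subseteq X\times\mathcal M(X)$ such that, for every symbol and argument position,
$$
x\sqsupset\mu\quad\text{implies}\quad f_X(\dots,x,\dots)\sqsupset f_X(\dots,\mu,\dots).
$$
It is *ordinal-collapsible* if there are a function $G$ from $X$ to ranks and an $\epsilon>0$ such that $x\sqsupset\mu$ implies $G(x)>_\epsilon\mathbb E\,G(\mu)$. It is *real-collapsible* if $G$ can be chosen real. It *orients* $\mathcal R$ if $[\![l]\!]^\alpha\sqsupset[\![d]\!]^\alpha$ for all rules $l\to d$ and all $\alpha$.

The collapsible algebras of [3] are the real-collapsible ones in which $x\sqsupset\mu$ depends only on $x$ and $\overline\mu$. For PAST we must not merge values, since the natural sum has to count two different reducts even if their interpretations are equal.

**Theorem 12 (Soundness and Completeness).** *A PTRS is PAST iff it is oriented by an ordinal-collapsible probabilistic monotone algebra. As in [3], it is SAST iff it is oriented by a real-collapsible one.*

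*Proof.* Suppose such an algebra is given, and fix an assignment $\alpha$. For a substitution $\sigma$, let $\beta(x)=[\![x\sigma]\!]^\alpha$. Then $[\![t\sigma]\!]^\alpha=[\![t]\!]^\beta$ for every term $t$, so each rule satisfies $[\![l\sigma]\!]^\alpha\sqsupset[\![d\sigma]\!]^\alpha$. Monotonicity and induction on $C$ give $[\![C[l\sigma]]\!]^\alpha\sqsupset[\![C[d\sigma]]\!]^\alpha$. Hence $t\mapsto G([\![t]\!]^\alpha)$ is a ranking function, which is real if $G$ is, and Theorem 8 applies.

Conversely, take the term algebra on $T$, with $s\sqsupset d$ iff $s\to d$ is in $\widehat{\mathcal R}$. It is monotone because $\widehat{\mathcal R}$ is closed under contexts. It orients $\mathcal R$ because its assignments are the substitutions. The ranking function from Theorem 8 serves as $G$. ∎

If every rule has a single outcome, PAST is ordinary termination. A well-founded monotone algebra $(X,\succ)$ then fits Definition 11: let $x\sqsupset\{1:y\}$ iff $x\succ y$, and let $G(x)=(\xi,0)$, where $\xi$ is the ordinal height of $x$. The method thus covers all terminating systems, including those with a term of unbounded derivation length, which are not SAST.

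### 5.2 Barycentric Algebras

We now turn to algebras in which $\sqsupset$ is derived from an order and an averaging operation.

**Definition 13 (Barycentric Algebra, cf. [3]).** A *barycentric algebra* is an $F$-algebra with a strict order $\succ$ and an operation $\mathbb E_X:\mathcal M(X)\to X$, such that every $f_X$ is, in each argument, $\succ$-monotone and *concave*:
$$
f_X(\dots,\mathbb E_X\mu,\dots)\ \succeq\ \mathbb E_X f_X(\dots,\mu,\dots). \tag{3}
$$
Here $\succeq$ is the reflexive closure of $\succ$. The algebra is *ordinal-collapsible* if there are a function $G$ from $X$ to ranks and an $\epsilon>0$ such that $x\succ y$ implies $G(x)>_\epsilon G(y)$, and
$$
G(\mathbb E_X\mu)\ \ge\ \mathbb E\,G(\mu). \tag{4}
$$
It is *real-collapsible* if $G$ can be chosen real, and *affine* if (3) and (4) are equalities.

A *subalgebra* is a non-empty set $Y\subseteq X$ closed under every $f_X$, though not necessarily under $\mathbb E_X$. The algebra *orients $\mathcal R$ on $Y$* if $[\![l]\!]^\alpha\succ\mathbb E_X[\![d]\!]^\alpha$ for all rules $l\to d$ and all $\alpha:V\to Y$. If $Y=X$, we simply say that it *orients* $\mathcal R$.

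The collapsible barycentric algebras of [3] are the real-collapsible ones in which $\mathbb E_X\mu$ depends only on $\overline\mu$. The soundness argument given there carries over.

**Lemma 14.** *If an ordinal-collapsible barycentric algebra orients $\mathcal R$ on a subalgebra, then $\mathcal R$ is PAST. If the algebra is real-collapsible, then $\mathcal R$ is SAST.*

*Proof.* On the subalgebra, let $x\sqsupset\mu$ iff $x\succ\mathbb E_X\mu$. If $x\sqsupset\mu$, then
$$
f_X(\dots,x,\dots)\succ f_X(\dots,\mathbb E_X\mu,\dots)\succeq\mathbb E_Xf_X(\dots,\mu,\dots)
$$
and $G(x)>_\epsilon G(\mathbb E_X\mu)\ge\mathbb E\,G(\mu)$. So Theorem 12 applies. ∎

**Example 15.** Consider the rules
$$
\mathsf a\to\{\tfrac12:\mathsf s(\mathsf a),\tfrac12:\mathsf z\},\qquad \mathsf a\to\mathsf e(\mathsf z),\qquad \mathsf s(\mathsf e(x))\to\mathsf e(\mathsf e(\mathsf e(\mathsf s(x))))
$$
over the four symbols shown. From $\mathsf a$ one can reach $\mathsf s^n(\mathsf e(\mathsf z))$ with probability $2^{-n}$, and this term admits $(3^n-1)/2$ further steps. So the system is not SAST, and no collapsible algebra of [3] orients it.

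A matrix interpretation with one additional counter proves PAST. Take $X=\mathbb N\times\mathbb R_{\ge0}^2$, where $\mathbb E_X$ sums the first coordinate and averages the other two. Let $(k,u,v)\succ(k',u',v')$ iff either $k>k'$, or $k=k'$, $u\ge u'$ and $v\ge v'+1$. Put $G(k,u,v)=(k,v)$ and
$$
\begin{aligned}
\mathsf a_X&=(1,0,2), & \mathsf e_X(k,u,v)&=(k,\,u+1,\,v),\\
\mathsf z_X&=(0,0,0), & \mathsf s_X(k,u,v)&=(k,\,3u,\,u+v).
\end{aligned}
$$
This algebra is monotone and affine. The three rules become
$$
(1,0,2)\succ(1,0,1),\qquad(1,0,2)\succ(0,1,0),\qquad(k,3u+3,u+v+1)\succ(k,3u+3,u+v).
$$

Lemma 14 has the following converse.

**Theorem 16.** *Let $\mathcal R$ be a PTRS.*

1. *$\mathcal R$ is PAST iff some affine ordinal-collapsible barycentric algebra orients it on a subalgebra.*
2. *If $\mathcal R$ is linear, it is PAST iff some affine ordinal-collapsible barycentric algebra orients it.*

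*Both statements also hold for SAST and real-collapsible algebras. In that case the carrier can be taken to be the convex set of finite distributions on terms, with its usual barycentre.*

*Proof.* By Lemma 14, only completeness remains. Let $\varphi$ be a ranking function with $\epsilon=1$. Take $X=\mathcal M(T)$, and let $\mathbb E_X\{p_i:\mu_i\}_i=\biguplus_ip_i\cdot\mu_i$. Define
$$
f_X(\mu_1,\dots,\mu_n)=\{\,q_1\cdots q_n:f(t_1,\dots,t_n)\ \mid\ q_j:t_j\in\mu_j\text{ for all }j\,\},
$$
with one entry for each choice of entries. Finally, let $G(\mu)=\mathbb E\,\varphi(\mu)$ and
$$
\mu\succ\nu\quad\text{iff}\quad G(C[\mu])>_1G(C[\nu])\text{ for every context }C.
$$

The relation $\succ$ is a strict order, and the empty context shows that $\mu\succ\nu$ implies $G(\mu)>_1G(\nu)$. Equality holds in (3) by the definition of $f_X$, and in (4) by Lemma 1(1). For monotonicity, fix $C$ and all arguments of $f_X$ but one. Then
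$$
C[f_X(\dots,\mu,\dots)]=\biguplus_k q_k\cdot C_k[\mu],
$$
where the contexts $C_k$ and the probabilities $q_k$ do not depend on $\mu$, and $\sum_kq_k=1$. Monotonicity follows from Lemma 1(1) and (2).

*Statement 1.* The elements $\{1:t\}$ form a subalgebra. An assignment $\alpha$ into it amounts to a substitution $\sigma$, with $[\![l]\!]^\alpha=\{1:l\sigma\}$ and $\mathbb E_X[\![d]\!]^\alpha=d\sigma$. We have $\{1:l\sigma\}\succ d\sigma$ because $\varphi$ is a ranking function.

*Statement 2.* Let $l\to d=\{p_i:t_i\}_i$ be a rule and let $\alpha:V\to X$ be arbitrary. Choosing one entry of $\alpha(x)$ for each variable $x$ of $l$ determines a substitution. Let $\sigma_1,\dots,\sigma_m$ list these substitutions, one per choice, and let $q_k$ be the product of the probabilities chosen for $\sigma_k$. Write $t^*=\{q_k:t\sigma_k\}_k$.

Since $l$ repeats no variable, $l^*=[\![l]\!]^\alpha$. Each $t_i$ also repeats no variable, but it may omit some variables of $l$. Thus $t_i^*$ arises from $[\![t_i]\!]^\alpha$ by splitting each entry into one or more entries with the same term. Splitting preserves the real part of $G$ and does not decrease its ordinal part, so $G(C[t_i^*])\ge G(C[\,[\![t_i]\!]^\alpha])$. For every context $C$, Lemma 1 now gives
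$$
\begin{aligned}
G(C[\,[\![l]\!]^\alpha])=\mathbb E\{q_k:\varphi(C[l\sigma_k])\}_k
\ &>_1\ G\Bigl(\biguplus_kq_k\cdot C[d\sigma_k]\Bigr)\\
&=\ G\Bigl(\biguplus_ip_i\cdot C[t_i^*]\Bigr)
\ \ge\ G(C[\mathbb E_X[\![d]\!]^\alpha]).
\end{aligned}
$$
Hence $[\![l]\!]^\alpha\succ\mathbb E_X[\![d]\!]^\alpha$.

*The real case.* If $\mathcal R$ is SAST, choose $\varphi$ real. Then $G(C[\mu])$ depends only on $C$ and $\overline\mu$. Moreover, having the same merged distribution is a congruence for $\mathbb E_X$ and every $f_X$. The whole structure therefore descends along $\mu\mapsto\overline\mu$ to the finite distributions on $T$, where $\mathbb E_X$ becomes the usual barycentre. Assignments lift along this map, so orientation is preserved. ∎

In particular, the barycentric criterion of [3], exactly as defined there, is complete for SAST of linear systems. Neither half of linearity can be dropped.

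**Proposition 17.** *The following finite systems are SAST, but neither is oriented by an ordinal-collapsible barycentric algebra. The first is right-linear and the second is left-linear.*
$$
\begin{aligned}
\mathcal R_1:\quad&\mathsf g\to\{\tfrac12:\mathsf a,\tfrac12:\mathsf b\},\qquad\mathsf g'\to\{\tfrac12:\mathsf a,\tfrac12:\mathsf b\},\qquad\mathsf f(x,x)\to\mathsf f(\mathsf g,\mathsf g');\\
\mathcal R_2:\quad&\mathsf f(\mathsf a,\mathsf b,x)\to\mathsf c\bigl(\mathsf f(x,x,x),\mathsf f(x,x,x),\mathsf f(x,x,x),\mathsf f(x,x,x)\bigr).
\end{aligned}
$$

The system $\mathcal R_2$ is a variant of Toyama's example [19]. For it, we use a random walk argument of the kind developed in [10].

*Proof.* We first give real ranking functions.

For $\mathcal R_1$, let $K(s,t)$ be $0$ if $\{s,t\}=\{\mathsf a,\mathsf b\}$, be $3$ for every other pair of distinct constants, and be $6$ otherwise. The value of a term is the number of occurrences of $\mathsf g$ and $\mathsf g'$, plus $K(s,t)$ for each occurrence of a subterm $\mathsf f(s,t)$.

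- The third rule replaces a subterm of value at least $6$ by one of value $5$. The values of $K$ above it remain $6$.
- A step on $\mathsf g$ or $\mathsf g'$ lowers the count by one. It can change $K$ only at the parent, and only if the sibling is a constant. In that case $K$ is at least $3$ before the step and has mean $3$ after it.

For $\mathcal R_2$, let $r(\mathsf f(\mathsf a,\mathsf b,t))=1+12\,r(t)$. For every other term, let $r$ be the sum of its values on the arguments, which is $0$ for constants and variables. A step at the root lowers $r$ by $1$. A rewritten argument is neither $\mathsf a$ nor $\mathsf b$, before or after the step, so the same clause of the definition applies at each position above it. A step in any context therefore lowers $r$ by at least $1$.

Now suppose that an ordinal-collapsible barycentric algebra orients one of the systems. Add a constant $\mathsf m$, interpreted as $\mathbb E_X\{\frac12:\mathsf a_X,\frac12:\mathsf b_X\}$, and put $\psi(t)=G([\![t]\!])$ for ground terms $t$. Induction on $C$, using monotonicity and (3), followed by an application of (4), shows that
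$$
\psi(C[\mathsf m])\ \ge\ \mathbb E\{\tfrac12:\psi(C[\mathsf a]),\tfrac12:\psi(C[\mathsf b])\}. \tag{5}
$$
The same argument gives $\psi(C[l\sigma])>_\epsilon\psi(C[t\sigma])$ for every rule $l\to t$ with a single outcome, also when $C$ and $\sigma$ contain $\mathsf m$.

For $\mathcal R_1$, the first two rules give $\mathsf g_X\succ\mathsf m_X$ and $\mathsf g'_X\succ\mathsf m_X$. We obtain the contradiction
$$
\psi(\mathsf f(\mathsf g,\mathsf g'))>_\epsilon\psi(\mathsf f(\mathsf m,\mathsf g'))>_\epsilon\psi(\mathsf f(\mathsf m,\mathsf m))>_\epsilon\psi(\mathsf f(\mathsf g,\mathsf g')).
$$

For $\mathcal R_2$, consider the following auxiliary PARS. A reduction rewrites an occurrence of $u=\mathsf f(\mathsf a,\mathsf b,\mathsf m)$ by the rule. It then replaces the first two arguments of each of the four new subterms $\mathsf f(\mathsf m,\mathsf m,\mathsf m)$ by $\mathsf a$ or $\mathsf b$, using eight independent fair coins. By (5) and Lemma 1, $\psi$ is a ranking function for this PARS.

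Starting from $u$, the number of occurrences of $u$ is a random walk, stopped at $0$, with independent increments distributed as $\mathrm{Bin}(4,\frac14)-1$. These have mean zero. By Lemma 6, the walk reaches $0$ in finite expected time. Wald's identity then says that its expected displacement is $0$, whereas the displacement is $-1$. ∎

## 6 Ordinals for Finite Systems

Example 15 needed only finite ordinals. We now show that finite PTRSs can require arbitrarily large recursive ordinals. In this section, $F$ is finite and $V$ is countable.

As in [12], we use a machine that constantly risks halting, and that runs an exponentially long delay whenever it descends in a given relation. The additional task is to control reductions from terms that encode no reachable configuration.

*The machine.* We use counter machines [14] with a state $\mathsf{halt}$, in which every other state carries one of the following instructions.

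- $\mathrm{inc}(i,q')$: increment register $i$ and go to $q'$.
- $\mathrm{test}(i,q',q'')$: if register $i$ is positive, decrement it and go to $q'$; otherwise go to $q''$.
- $\mathrm{choose}(q',q'')$: go nondeterministically to $q'$ or $q''$.
- $\mathrm{toss}(q')$: go to $q'$ or to $\mathsf{halt}$, each with probability $\frac12$.

Let $\prec$ be a decidable relation on $\mathbb N$. From a decision procedure we can construct a toss-free machine $M$, with a state $q_0$ and a register $x$, that behaves as follows when started in $q_0$. It clears the other registers, idles for a nondeterministically chosen time, and guesses a number $y$. If $y\prec x$, it stores $y$ in $x$ and returns to $q_0$; otherwise it halts. It does not visit $q_0$ in between. Idling and guessing may go on forever.

We modify $M$ into $M'$, using new registers $n,n',u,v$. Into every transition of $M$ that does not lead to $\mathsf{halt}$, insert an increment of $n$ followed by a toss. If the transition leads to $q_0$, insert after the toss the following routine $D$:

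```
clear n', u, v;  u++
while n > 0 { n--; n'++; while u > 0 { u--; v += 3 }; while v > 0 { v--; u++ } }
while n' > 0 { n'--; n++ }
```

Every loop decrements its guard and never increments it, so $D$ ends from any of its states and with any register contents. When run from its beginning, $D$ preserves $n$ and leaves $3^n$ in $u$. It thus executes at least $3^n$ instructions.

*The rewrite system.* The PTRS $\mathcal R_\prec$ has one constant, $0$. Its unary symbols are a marker $\triangleright$, two letters $c_i,\bar c_i$ for each register $i$, and the *heads*: a symbol $q$ for each state of $M'$, and a symbol $\hat q$ for each test state. We write terms as words, and omit the variable at the end of rules that do not mention $0$. There are rules $q\,\bar c_j\to c_j\,q$ for all states $q$ and registers $j$, together with the following.

| Instruction at $q$ | Rules |
|---|---|
| $\mathrm{inc}(i,q')$ | $q\,0\to c_i\,q'\,0$ |
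| $\mathrm{test}(i,q',q'')$ | $q\,0\to\hat q\,0$, $\quad c_j\,\hat q\to\hat q\,\bar c_j$ for $j\ne i$, $\quad c_i\,\hat q\to q'$, $\quad\triangleright\,\hat q\to\triangleright\,q''$ |
| $\mathrm{choose}(q',q'')$ | $q\,0\to q'\,0$, $\quad q\,0\to q''\,0$ |
| $\mathrm{toss}(q')$ | $q\,0\to\{\frac12:q'\,0,\ \frac12:\mathsf{halt}\,0\}$ |

This system is finite and linear. If $z$ is a word over the letters $c_i$, then $\triangleright\,z\,q\,0$ *encodes* the configuration with state $q$ in which register $i$ holds the number of occurrences of $c_i$ in $z$. One instruction is simulated by at least one and at most $2|z|+2$ steps.

**Lemma 18.** *If $\prec$ is well-founded, then $\mathcal R_\prec$ is PAST.*

*Proof.* Let $t$ be any term. The *block* of an occurrence of a head consists of that head, the maximal run of letters $c_j$ immediately to its left, and the maximal run of letters $\bar c_j$ immediately to its right. Different blocks are disjoint. Each rule changes a single block into a block, and reads nothing else except an adjacent $\triangleright$ or $0$. A block never begins with a letter $\bar c_j$ and never ends with a letter $c_j$, so neighbouring blocks do not exchange letters. The blocks therefore evolve independently.

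Call a block *active* if it is followed by $0$. There is at most one such block. In any other block, the head makes at most one sweep to the left and then one to the right. These blocks together perform at most $B=2|t|$ steps on any branch. The active block, after at most two initial sweeps, is stuck or has the form $z\,q$. From then on it follows a run of $M'$ from some configuration, except that it may get stuck at a test if it is not preceded by $\triangleright$.

Consider a reduction tree from $t$. Only tosses branch, so the tree has a main branch that takes the non-halting outcome of every toss. Below a halting outcome, the active block has no steps. The subtrees below these outcomes have total root weight at most $1$, and hence contribute at most $B$ to the cost. Steps of inactive blocks on the main branch also contribute at most $B$.

It remains to treat the case where the main branch follows an infinite run of $M'$. The values of $x$ at successive visits to $q_0$ descend in $\prec$, so there are finitely many visits. Since $D$ always ends in $q_0$, the run eventually stays outside $D$. From then on, every third instruction is a toss. Each instruction lengthens the block by at most one, so the active block takes $O(j)$ steps between the $j$-th toss and the next. These steps have weight $2^{-j}$, and $\sum_jj\,2^{-j}<\infty$. ∎

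Let $T_m$ be the set of terms that encode a configuration with state $q_0$ and $x=m$. For a path $\pi=e_1\cdots e_k$, put $\ell(\pi)=\sum_{i=1}^kP(e_1\cdots e_{i-1})$. This is the cost of the tree formed by $\pi$ with its side entries as leaves.

**Lemma 19.** *If $t\in T_m$ and $m'\prec m$, then there are paths $\pi$ from $t$ to $T_{m'}$ with $\ell(\pi)$ arbitrarily large.*

*Proof.* Follow a run that idles, guesses $m'$, and survives all its tosses. The number $j$ of tosses can be made arbitrarily large by idling. Each toss is preceded by an increment of $n$, so $n\ge j$ on entry to $D$. The routine then takes at least $3^j$ steps, each of weight $2^{-j}$. ∎

For the upper bound we use the closure theorem for inductive definitions [15, Section 2B], in the following form, which goes back to Spector. *Let $\Phi$ be an operator on subsets of $\mathbb N$, defined by an arithmetical formula in which the set variable occurs only positively. If the least fixed point of $\Phi$ is hyperarithmetical, then the iteration of $\Phi$ reaches it at a recursive ordinal.*

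**Theorem 20.** *For finite PTRSs with rational probabilities, the following hold.*

1. *Every PAST system has a ranking function whose ordinal parts are bounded by a recursive ordinal.*
2. *For every recursive ordinal $\beta$, there is a PAST system all of whose ranking functions attain an ordinal part of at least $\beta$.*
3. *PAST is $\Pi^1_1$-complete.*

*Statements 2 and 3 already hold for linear systems over unary symbols and one constant, with probabilities $\frac12$ and $1$.*

*Proof.* *Statement 1.* For rational $q$, we have $h(t)>q$ iff some finite reduction tree from $t$ has cost greater than $q$. The predicates $h(t)<\infty$ and $w(\pi)>N$ are therefore arithmetical. Let $\Phi(Z)$ be the set of terms $t$ for which there is an $N\in\mathbb N$ such that every path $\pi$ from $t$ with $w(\pi)>N$ visits $Z$ or a term of finite height. The starting point counts as visited.

This definition is arithmetical and positive in $Z$. Put $I^\xi=\Phi(\bigcup_{\eta<\xi}I^\eta)$. By induction, $I^\xi=T\setminus W_{\xi+1}$, with $W_\xi$ as in the proof of Theorem 8. For a PAST system, the least fixed point is thus the recursive set $T$. By the closure theorem, $W_\gamma=\varnothing$ for some recursive $\gamma$. The ranking function of Theorem 8 then has ordinal parts below $\omega^\gamma$, which is recursive.

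*Statement 2.* Take a decidable well-order $\prec$ on $\mathbb N$ of type greater than $\beta$. By Lemma 18, $\mathcal R_\prec$ is PAST. Let $(o,r)$ be any ranking function for it, with constant $\epsilon$.

The ordinal $o$ never increases along an edge. If it stays equal along an edge $e$ from $s$ to $s'$, then $o(s)$ equals the natural sum over all outcomes of that reduction, and so $r(s)\ge\epsilon+P(e)\,r(s')$. Consequently, if $o$ is constant along a path $\pi$ from $t$, then $\ell(\pi)\le r(t)/\epsilon$.

Let $o_m$ be the minimum of $o$ on $T_m$, attained at a term $t$. For $m'\prec m$, Lemma 19 gives a path $\pi$ from $t$ to $T_{m'}$ with $\ell(\pi)>r(t)/\epsilon$. The ordinal must drop along $\pi$, so $o_{m'}<o_m$. Hence $o_m$ is at least the height of $m$ in $\prec$, and this height equals $\beta$ for some $m$.

*Statement 3.* PAST says that, for every reduction tree, some natural number bounds the costs of all its finite truncations. This is a $\Pi^1_1$ condition.

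If $\prec$ has an infinite descending chain, Lemma 19 provides consecutive paths $\pi_0,\pi_1,\dots$ with $\ell(\pi_k)>1/P(\pi_0\cdots\pi_{k-1})$. They form a tree of infinite cost. Together with Lemma 18, this shows that $\mathcal R_\prec$ is PAST iff $\prec$ is well-founded. The construction is effective, and well-foundedness of primitive recursive relations is $\Pi^1_1$-complete [17]. ∎

By the proof of Theorem 12, the same upper and lower bounds apply to the collapsing functions $G$ of orienting algebras.

## 7 Conclusion

Adding one ordinal to the range of an interpretation, and summing it over the outcomes of a step, extends the interpretation method from SAST to exactly PAST. Barycentric algebras retain the full power of the method on linear systems, while a single non-linear rule can defeat them. The algebras in our completeness proofs are built from terms, and Theorem 20 rules out a complete search procedure. Example 15 nevertheless suggests that matrix interpretations with an additional summed coordinate are worth implementing, and we leave their evaluation to future work.

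## References

1. S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018.
2. E. Ahrens, J.-C. Kassing, J. Giesl, J.-P. Katoen. Weighted rewriting: semiring semantics for abstract reduction systems. FSCD 2025.
3. M. Avanzini, U. Dal Lago, A. Yamada. On probabilistic term rewriting. arXiv:1802.09774, 2018 (the version referred to here). Journal version: *Sci. Comput. Program.* 185, 2020.
4. M. Avanzini, A. Yamada. Weighted rewriting. FSCD 2025.
5. O. Bournez, F. Garnier. Proving positive almost-sure termination. RTA 2005, 323–337.
6. H. Fu, K. Chatterjee. Termination of nondeterministic probabilistic programs. VMCAI 2019.
7. G. Huet, D. Lankford. On the uniform halting problem for term rewriting systems. Rapport Laboria 283, IRIA, 1978. (The source of the separate left and right alphabets used in Section 6.)
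8. J.-C. Kassing, J. Giesl. The annotated dependency pair framework for almost-sure termination of probabilistic term rewriting. arXiv:2412.20220.
9. J.-C. Kassing, J. Giesl. From innermost to full probabilistic term rewriting: almost-sure termination, complexity, and modularity. *Log. Methods Comput. Sci.* 21(4), 28:1–28:79, 2025.
10. J.-C. Kassing, H. Nagel, A. Schlecht, J. Giesl. Disproving (positive) almost-sure termination of probabilistic term rewriting via random walks. arXiv:2602.16522, 2026.
11. J.-C. Kassing, L. Spitzer, J. Giesl. Dependency pairs for expected innermost runtime complexity and strong almost-sure termination of probabilistic term rewriting. arXiv:2507.12918, 2025.
12. R. Majumdar, V. R. Sathiyanarayana. Positive almost-sure termination: complexity and proof rules. POPL 2024. arXiv:2310.16145.
13. R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025. arXiv:2404.19724.
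14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. Y. N. Moschovakis. *Elementary Induction on Abstract Structures.* North-Holland, 1974.
16. P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. arXiv:2205.04309, 2022.
17. H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
18. Terese. *Term Rewriting Systems.* Cambridge University Press, 2003.
19. Y. Toyama. Counterexamples to termination for the direct sum of term rewriting systems. *Inf. Process. Lett.* 25(3), 141–143, 1987.
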